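# Learning Kernel-Based MDPs from Preferences over Long Episodes

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study kernel MDPs in which each round yields a single bit comparing two trajectories of length $H$. Existing regret bounds grow exponentially with $H$. We show that if the unknown dynamics are stationary and mixing, long episodes instead make each label more informative. For every Hölder continuous kernel we determine the minimax regret of $K$ rounds, up to logarithmic factors, once $H$ exceeds a polynomial in $K$. It is governed by the sup-norm entropy of the RKHS ball rather than by the information gain, and it is always $\widetilde O(H\sqrt K)$. For Matérn kernels it is $\widetilde\Theta(HK^{\max\{1/2-\nu/d,\,0\}})$. Our algorithm runs in polynomial time and does not use the link function. For finitely many states and continuous actions, we also determine the label complexity jointly in the accuracy and the horizon.

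## 1 Introduction

In preference-based reinforcement learning, an annotator watches two trajectories and says which is better (Christiano et al., 2017). These labels are the scarce resource, so the basic question is how many are needed.

Pavlovic, Vakili and Zhao (2026) study this question in kernel MDPs, with one Bradley–Terry–Luce (BTL) label per round. For eigenvalue decay $j^{-\beta_p}$ they prove regret
$$\widetilde O\Big(\kappa\,\mathrm{poly}(H)\,K^{1-\frac{(\beta_p-1)^2}{2\beta_p(\beta_p+1)}}\Big),\qquad \kappa\ge e^H .$$
This bound is nontrivial only after exponentially many labels. It reflects the view that summarizing $H$ steps in one bit destroys information.

A long episode also offers something in return. It can visit many regions in proportions chosen by the learner, so one label can test a global property of the reward. We determine how much this is worth.

### 1.1 Main Results

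We keep the protocol of Pavlovic et al., including unknown transitions, adversarial initial states and Markov policies fixed before each episode. We add the assumption that the dynamics are stationary and mixing. Without mixing, exponentially many labels can be necessary (Sec. 4).

**Every kernel.** Let $e_m$ be the largest height at which the unit ball of the reproducing kernel Hilbert space (RKHS) interpolates all sign patterns on some $m$ points. Put $\Gamma_K=\max_{m\le K}me_m$. For $H\ge K^c$, we achieve regret $\widetilde O(H(1+\Gamma_K))$ and prove a matching lower bound. Every bounded kernel has $\Gamma_K\le\sqrt K$. Under the eigenvalue assumption of Pavlovic et al., the regret becomes
$$\widetilde O\big(HK^{\max\{1-\beta_p/2,\,0\}}\big).$$
This is optimal for Matérn kernels, where $\beta_p=1+2\nu/d$, including on continuous state spaces.

**Intermediate horizons.** Consider Matérn MDPs with finitely many states, positive transition probabilities and $d$-dimensional actions. Let $H_*=\epsilon^{-2-2d^2/(\nu(2\nu+d))}$. Up to logarithmic factors, the following numbers of labels are necessary and sufficient for per-step accuracy $\epsilon$.

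| Horizon | Labels |
|---|---|
| $\epsilon^{-1}\mathrm{polylog}(1/\epsilon)\le H\le\epsilon^{-2}$ | $\epsilon^{-2-d/\nu}/H$ |
| $\epsilon^{-2}\le H\le H_*$ | $\epsilon^{-1-d/\nu}/\sqrt H$ |
| $H\ge H_*$ | $\epsilon^{-2d/(2\nu+d)}$ |

The last exponent is below $2$ in every dimension. By comparison, maximizing the reward from exact numerical evaluations takes $\Omega(\epsilon^{-d/\nu})$ of them, even with one state (Bull, 2011).

### 1.2 Technical Challenges and Contributions

**(i) Measuring with a saturated link.** When returns are far apart, a label reveals only a sign. We recover magnitudes by time-sharing policies until the two sides balance. The results share an unknown unit, which does not affect planning.

**(ii) Asking global questions under unknown dynamics.** We want inner products of the reward with Gaussian process (GP) samples, but the dynamics limit which linear functionals can be realized. We construct a proxy reward that ranks policies almost as the true reward does, and whose linear functionals can all be measured.

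**(iii) Lower bounds for adaptive comparisons.** Counting bits does not suffice, since a good action has a short description. We reduce from set disjointness in communication complexity.

### 1.3 Related Work

With numerical rewards and fixed $H$, Maran et al. (2024) obtain sublinear regret for all Matérn kernels. Hu and Simchi-Levi (2026) find the minimax exponent of $K$ in that setting, which always exceeds $1/2$. For binary logistic feedback on trajectory segments, Du et al. (2025) and Liu et al. (2026) prove worst-case costs exponential in the segment length. Christiano et al. (2017) observed empirically that longer clips give more useful labels.

Several of our tools are borrowed. Shao et al. (2023) learn a finite-dimensional objective in a known MDP by bisecting policy mixtures against a benchmark, and Lemma A.4 is a version of their device. The advantage of Gaussian measurements for uniform approximation is due to Mathé (1991); see also Heinrich (1992) and Kunsch (2018). Appendix C uses CountSketch (Charikar et al., 2002). Our exploration stage adapts known-state and reward-free methods (Kearns and Singh, 2002; Jin et al., 2020). Lemma A.2 is a regularized spanner in the spirit of Awerbuch and Kleinberg (2008). The lower bound uses results of Razborov (1992) and Nisan (1993), together with symmetrization (cf. Phillips et al., 2012).

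## 2 Problem Formulation

Let $k$ be a kernel on a compact set $\Omega\subseteq[0,1]^d$, with RKHS $\mathcal H_k$, unit ball $\mathcal B_k$ and features $\phi(z)=k(z,\cdot)$. We assume $\|\phi(z)\|\le1$ and $\|\phi(z)-\phi(z')\|\le L_\phi|z-z'|^\theta$ for some $\theta>0$. Matérn kernels satisfy this.

The state-action space is a Borel set $\mathcal Z=\mathcal S\times\mathcal A\subseteq\Omega$, where a single state is allowed. The unknown reward is $r\in\mathcal B_k$. A policy is a sequence of measurable maps $\pi_h:\mathcal S\to\mathcal A$. With $z_h=(s_h,a_h)$, let
$$V^\pi(s)=\mathbb E\Big[\sum_{h=1}^Hr(z_h)\,\Big|\,s_1=s\Big],\qquad V^\star=\sup_\pi V^\pi .$$

**Assumption 2.1 (kernel dynamics).** The unknown transition law does not depend on $h$, and $|P(E|z)-P(E|z')|\le B\|\phi(z)-\phi(z')\|$ for all $E,z,z'$.

The inequality follows from the usual kernel MDP assumption, that transition densities with respect to a probability measure have RKHS norm at most $B$.

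**Assumption 2.2 (mixing).** There is a known integer $t\ge1$ such that, under every policy, the laws of $s_{t+1}$ from any two initial states are within total variation $1/2$.

This assumption does not provide coverage. It holds, for example, in any MDP that restarts with probability $1/t$ at each step.

**Interaction protocol.** In round $i$, an adversary who sees the past picks $s^i_1$. The learner picks policies $\pi^i,\pi'^i$ and observes independent trajectories of both from $s_1^i$. Let $U$ be the first return minus the second. The learner receives $y=\mathbf 1\{U+\xi>0\}$, where $\xi$ is independent standard logistic noise. This is the BTL model.

**Objective and regret.** The regret is
$$\mathfrak R(K)=\sum_{i=1}^K\Big[V^\star(s^i_1)-\tfrac12\big(V^{\pi^i}(s^i_1)+V^{\pi'^i}(s^i_1)\big)\Big].$$

**Complexity of the kernel.** Let $e_m$ be the supremum of all $e\ge0$ such that, for some $z_1,\dots,z_m\in\Omega$,
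$$[-e,e]^m\subseteq\{(f(z_1),\dots,f(z_m)):f\in\mathcal B_k\}.$$
Set $\Gamma_K=\max_{m\le K}me_m$. The inverse of $m\mapsto e_m$ is the fat-shattering dimension of $\mathcal B_k$. It agrees with the sup-norm log-covering number up to logarithmic factors and constant changes of scale (Alon et al., 1997).

Constants may depend on $d,\theta,L_\phi,B$ and, in Matérn statements, on the kernel. We write $\mathrm{poly}(x)$ for $Cx^c$ with $c$ depending only on $d/\theta$.

## 3 Algorithm Description

We call the algorithm LIBRA (**L**ong-horizon **I**nference by **B**alanced **RA**ndom comparisons). It cuts episodes into blocks of length $L$. A block policy $\pi$ has mean feature
$$x^\pi(s)=\mathbb E\Big[\frac1L\sum_{h=1}^L\phi(z_h)\,\Big|\,s_1=s\Big].$$
A learned tabular model provides estimates $\hat x^\pi$ for a finite set $\Pi$ of block policies. Let $\mathcal X$ be their convex hull, and fix one of them as $x_0$.

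> **Algorithm 1: LIBRA**
>
> **Input:** a bound $\Gamma\ge\max\{1,\Gamma_K\}$, model accuracy $\zeta$, confidence $\delta$.
>
> 1. Build the model (Lemma A.1). Set the incumbent $\bar x=x_0$.
> 2. For $\epsilon=\frac12,\frac14,\dots$, as long as $m=\lceil2\Gamma/\epsilon\rceil\le K$:
>    - Compute $v_1,\dots,v_q\in\mathcal X-x_0$ and the operator $J$ (Lemma A.2).
>    - Draw $n=\widetilde O(m)$ test functions $g_1,\dots,g_n$ (Lemma A.3).
>    - Measure each $\langle r,Jg_i\rangle$ by comparisons of the form (1) (Lemma A.4).
>    - Decode a reward $\hat f$. Set $\bar x=\hat x^\pi$, where $\pi$ is optimal for $\hat f$ in the model.
> 3. Play $\bar x$ on both sides in any remaining rounds.

**Playing a point of $\mathcal X$.** To play $\sum_jp_j\hat x^{\pi_j}$, give $\lfloor p_jH/L\rfloor$ blocks to $\pi_j$ and fill the remaining steps arbitrarily. This defines a deterministic Markov policy.

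**Comparisons.** Let $v=\sum_jc_jv_j$ with $\|c\|_1\le1$, and let $c^\pm$ be the positive and negative parts of $c$. To find the sign of $\langle r,v\rangle$, play
$$x^\pm=(1-\epsilon)\bar x+\epsilon\Big(x_0+\sum_jc_j^\pm v_j\Big)\in\mathcal X\tag{1}$$
against each other $O(\log(K/\delta))$ times and take the majority label. Note that $x^+-x^-=\epsilon v$. Both sides mostly follow the incumbent, which keeps the regret small.

**The proxy reward and the test functions.** The operator $J$ is a self-adjoint contraction into the span of the $v_j$, and it nearly fixes $\mathcal X-x_0$. The proxy reward is $Jr$. The test functions are a few point evaluations together with samples of the GP posterior given those points. Thus GP samples serve as questions to the annotator, whereas Pavlovic et al. add them to the value function.

## 4 Performance Guarantees and Technical Challenges

**Theorem 4.1.** There is $c=c(d/\theta)$ such that the following holds under Assumptions 2.1 and 2.2. For all $K,H\ge2$, LIBRA with suitable $\Gamma,\zeta$ satisfies, with probability at least $1-\delta$,
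$$\mathfrak R(K)=\widetilde O\big(H\Gamma_K+tH+tKH^{1-1/c}\big).$$
Here $\widetilde O$ hides powers of $\log(tK/\delta)$. Apart from the rollouts, the algorithm uses $\mathrm{poly}(tK\log(2/\delta))$ arithmetic operations and kernel evaluations.

**Theorem 4.2.** For every kernel and all $K,H\ge2$, there is a finite action set in $\Omega$ on which, even with a single state, every learner has worst-case expected regret at least $c'H(\Gamma_K-C)/\log K$. The constants $c',C>0$ are absolute.

**Corollary 4.3.** Fix $t$ and let $H\ge K^c$.

1. For every kernel as in Sec. 2, the regret is $\widetilde O(H\sqrt K)$.
2. If the Mercer eigenvalues are $O(j^{-\beta_p})$ with $\beta_p>1$, and the eigenfunctions are uniformly bounded, the regret is $\widetilde O(HK^{\max\{1-\beta_p/2,0\}})$.
3. For the Matérn-$\nu$ kernel on $\mathcal S\times\mathcal A=[0,1]^{d_S}\times[0,1]^{d_A}$, with $d_A\ge1$ and $d=d_S+d_A$, the minimax expected regret is $\widetilde\Theta(HK^{\max\{1/2-\nu/d,0\}})$.

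For the joint dependence on accuracy and horizon, let $|\mathcal S|=S\ge2$ and let $k$ be the Matérn-$\nu$ kernel on $\mathcal A=[0,1]^d$. Fix $0<\alpha<1/S$ and $B>\|\mathbf 1\|_k/S$. Consider all stationary MDPs with
$$\|r(s,\cdot)\|_k\le1,\qquad\|P(s'|s,\cdot)\|_k\le B,\qquad P(s'|s,a)\ge\alpha .$$
Let $N(\epsilon,H)$ be the least number of rounds after which some learner outputs, with probability at least $0.9$ on every such MDP, a policy with $\|V^\star-V^\pi\|_\infty\le\epsilon H$.

**Theorem 4.4.** For all sufficiently small $\epsilon$ and all $H\ge\epsilon^{-1}\log^C(1/\epsilon)$,
$$N(\epsilon,H)=\widetilde\Theta\Big(\epsilon^{-\frac{2d}{2\nu+d}}+\frac{\epsilon^{-1-d/\nu}}{\sqrt H}+\frac{\epsilon^{-2-d/\nu}}{H}\Big).$$
Constants depend on $S,\alpha,B,k$, and $\widetilde\Theta$ hides only powers of $\log(1/\epsilon)$.

The three terms come from the entropy of the reward class, the random fluctuation of returns, and the unknown transitions, respectively. Appendix A proves Theorem 4.1, Appendix B proves Theorem 4.2 and Corollary 4.3, and Appendix C proves Theorem 4.4.

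**The role of the link.** Theorem 4.1 uses only that the label is correct with conditional probability at least $2/3$ whenever $|U|\ge\sqrt H$. It therefore holds for annotators who answer closer comparisons adversarially.

**Why mixing is assumed.** Suppose one initial action leads to an absorbing state with reward $u\in\{c_0/3,2c_0/3\}$. Another leads, with equal probabilities, to absorbing states with rewards $0$ and $c_0$. For small $c_0$ and large $B$, this is a Matérn kernel MDP on a finite set. The best action depends on $u$. Yet every comparison is either a tie or has $|U|\ge c_0(H-1)/3$, with a sign that does not depend on $u$. The two instances are within total variation $Ke^{-\Omega(H)}$, so the regret is $\Omega(KH)$ until $K=e^{\Omega(H)}$.

## 5 Conclusion

In stationary mixing kernel MDPs, longer episodes reduce the number of labels needed until it reaches the entropy of the reward class. Our results do not give the minimax rate for fixed $H$ as $K\to\infty$. The exponent $c$ in Theorem 4.1 is not optimized, although Theorem 4.4 shows that polynomially long episodes are needed to reach the entropy bound. The intermediate regimes for continuous state spaces remain open.

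## Appendix A. Proof of Theorem 4.1

The proof has four ingredients: a model of the dynamics, a proxy reward, a short linear description of that reward, and a way to read the description from comparisons.

### A.1 Auxiliary lemmas

**Lemma A.1 (model).** Let $\zeta\in(0,1/2)$, $L=\lceil8t/\zeta\rceil$ and $H\ge\mathrm{poly}(t/\zeta)\log(2/\delta)$. In $O(t\log(t/\zeta))$ rounds, the learner can build a tabular MDP on a set $G\subseteq\mathcal Z$ of $\mathrm{poly}(t/\zeta)$ state-action pairs. Its $L$-step policies $\pi\in\Pi$ can be run in the true MDP. Let $\hat x^\pi\in\operatorname{conv}\phi(G)$ be their mean features in the model. With probability at least $1-\delta$, for every state $s$:

1. $\|x^\pi(s)-\hat x^\pi\|\le\zeta$ for all $\pi\in\Pi$.
2. $\langle r,x^{\pi'}(s)\rangle\le\max_{\pi\in\Pi}\langle r,\hat x^\pi\rangle+\zeta$ for every $L$-step policy $\pi'$.

*Proof.* **Partitions.** Say that a product partition of $\mathcal Z$ has width $w$ if $\max(1,B)\|\phi(z)-\phi(z')\|\le w$ within each cell. Dyadic cubes give such a partition with $\mathrm{poly}(1/w)$ cells. Set
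$$\ell=t\lceil C_1\log(t/\zeta)\rceil,\qquad w=\zeta/(C_2L\ell).$$
Take a coarse partition of width $w$, with $N$ cells, and a refinement of width $u=w^2/(7\ell N)$. Choose $C_2$ large, and then $C_1$ so large that $2^{-\ell/t}\le u$.

Choose a representative of each fine state cell and each fine action cell, and let $G$ consist of their pairs. Policies in $\Pi$ map fine state cells to representative actions.

**Trials.** A trial begins by playing a fixed action for $\ell$ steps. By mixing, the state then has conditional law within $u$ of that action's invariant law $\mu_0$. We restart the clock at $1$ there. Write $\mathbb P^\pi$ for probabilities starting exactly from $\mu_0$.

We use rounds $j=1,\dots,\ell+1$. Each trial in round $j$ follows some policy for $j-1$ steps, plays a uniformly random representative action, and records that last transition. Let $\mathcal K_j$ be the union of the fine state cells from which at least $n_1$ transitions have been recorded by the end of round $j$. Call these cells known. On them, let $\hat P$ be the empirical law of the next cell, computed from the first $n_0$ records of each action.

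Round $1$ consists of $n_2$ trials. Round $j\ge2$ consists of $n_2$ trials for each coarse cell $Q$. They use the policy $\pi_Q$, found by dynamic programming under $\hat P$, that maximizes the probability of
$$E_Q=\{s_i\in\mathcal K_i\text{ for all }i<j,\ z_{j-1}\in Q\}.$$
This computation involves only transitions out of known cells.

Choose $n_0,n_1,n_2$ successively large, all at most $\mathrm{poly}(t/\zeta)\log(2/\delta)$, with $|G|n_1/n_2\le u$. All trials of a round then fit in one episode. Azuma's inequality and a union bound over unions of cells give the following with probability $1-\delta$:

- Each known cell has $n_0$ records of every action. Moreover, $\hat P$ is within total variation $2u$ of the true next-cell law at every $z$ in the corresponding fine cell.
- In each group of $n_2$ trials, the empirical law of the cell of $s_j$ is within $2u$ of its law from $\mu_0$.

**Unknown cells are rare.** In each group, $s_j\notin\mathcal K_j$ has frequency at most $u$. So it has probability at most $3u$ under that group's policy. Backward induction gives, for every policy $\pi'$,
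$$\mathbb P^{\pi'}(E_Q)\le\mathbb P^{\pi_Q}(E_Q)+4\ell u .$$
If $\mathbb P^{\pi_Q}(E_Q)>3u/w$, then some $z\in Q$ has $P(\mathcal K_j^c|z)\le w$. Hence all $z\in Q$ have $P(\mathcal K_j^c|z)\le2w$. Summing over these cells and over the remaining ones,
$$\mathbb P^{\pi'}(s_i\in\mathcal K_i\ \forall i<j,\ s_j\notin\mathcal K_j)\le2w+N(3u/w+4\ell u)\le3w .$$

With $\mathcal K=\mathcal K_{\ell+1}$, we get $\mathbb P^{\pi'}(s_h\notin\mathcal K)\le3(\ell+1)w$ for $h\le\ell+1$. For larger $h$, restarting from $\mu_0$ at time $h-\ell$ changes the law of $s_h$ by at most $u$. Therefore $\mathbb P^{\pi'}(s_h\notin\mathcal K)\le7\ell w$ for all $h$ and $\pi'$.

**Values.** Complete $\hat P$ arbitrarily, and start the model from the empirical law of round $1$. Fix a reward $f\in\mathcal B_k$. Let $\hat V_h$ be either the model value of some $\pi\in\Pi$ or the optimal model value. For $z=(s,a)$ with representative $\bar z$,
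$$|(f+P\hat V_{h+1})(z)-(f+\hat P\hat V_{h+1})(\bar z)|\le u+4Lu+2L\,\mathbf 1\{s\notin\mathcal K\}.$$
Telescope this along a true trajectory from $\mu_0$ and divide by $L$. In the first case, the true and model average rewards of $\pi$ differ by $O(L\ell w)\le\zeta/2$. In the second, no policy's true average exceeds the model optimum by more than $\zeta/2$.

By mixing, starting from $s$ instead of $\mu_0$ changes an average by at most $4t/L\le\zeta/2$. Taking the supremum over $f$ gives item 1, and taking $f=r$ gives item 2. ∎

**Lemma A.2 (proxy reward).** For $\epsilon\le1/2$, one can compute $q\le\mathrm{poly}(1/\epsilon)$ vectors $v_j=\hat x^{\pi_j}-x_0$ with the following properties. Put $\Sigma=\sum_jv_j\otimes v_j$, $\lambda=\epsilon^4$ and $J=\Sigma(\Sigma+\lambda)^{-1}$. Then:

1. $\|v-Jv\|\le2\epsilon$ for all $v\in\mathcal X-x_0$.
2. For every $g\in\mathcal H_k$, $Jg=\sum_jc_jv_j$ with $\|c\|_1\le2q\|g\|/\lambda$.

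*Proof.* Start with the empty list and write $W=I-J=\lambda(\Sigma+\lambda)^{-1}$. While some $z\in G$ and $v=\hat x^\pi-x_0$ satisfy $|\langle W\phi(z),v\rangle|>\epsilon^2$, append $v$. Each test takes $2|G|$ planning calls in the model.

Every $v\in\mathcal X-x_0$ is a combination of $\phi(G)$ with coefficients of $\ell_1$ norm at most $2$. So at termination $\|Wv\|^2\le\langle v,Wv\rangle\le2\epsilon^2$, which gives item 1. Item 2 holds with $c_j=\langle v_j,(\Sigma+\lambda)^{-1}g\rangle$.

An appended vector has $\langle v,Wv\rangle\ge\|Wv\|^2>\lambda$, so it at least doubles $\det(I+\Sigma/\lambda)$. Let $F$ be the span of an $\epsilon^2/4$-net of $\phi(\Omega)$, so that $\dim F\le\mathrm{poly}(1/\epsilon)$. Each $v_j$ is within $\epsilon^2/2$ of $F$. Bounding the determinant by the product of its blocks on $F$ and $F^\perp$,
$$q\log2\le\dim F\cdot\log(1+4q/\lambda)+q/4 .$$
Hence $q\le\mathrm{poly}(1/\epsilon)$. This bound does not depend on $|G|$. ∎

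**Lemma A.3 (Gaussian sketch).** Let $e_m<\epsilon\le1/2$. One can draw $n=O(m\log(1/\epsilon\delta))$ functions $g_i\in\mathcal H_k$ and a linear decoder $\mathsf D$ with the following property. For each fixed $f\in\mathcal B_k$, with probability at least $1-\delta$, all $\|g_i\|\le\Lambda$ and
$$\|\mathsf Dy-f\|_\infty\le2\epsilon+\Lambda\max_i|y_i-\langle g_i,f\rangle|\qquad\text{for all }y\in\mathbb R^n .$$
Here $\Lambda=\mathrm{poly}(1/\epsilon)\log(2m/\delta)$.

*Proof.* Let $\mathcal N\subseteq\Omega$ be an $\epsilon$-net in feature distance, of size $\mathrm{poly}(1/\epsilon)$. Put $\tau=2\epsilon\sqrt m$. Starting from $T=\emptyset$, apply the following moves while either is possible:

- Add a net point whose feature is farther than $2\tau$ from $\operatorname{span}\phi(T)$.
- Remove a point whose feature is closer than $\tau$ to the span of the others.

Let $\mathbf K_T$ be the Gram matrix. The quantity $\det\mathbf K_T/\tau^{2|T|}$ never decreases and at least quadruples at each addition. It is at most $\max(1,\tau^{-2|\mathcal N|})$, so the process stops after polynomially many moves.

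We claim that $|T|<2m$ at the end. Otherwise take $2m$ points of $T$, with Gram matrix $\mathbf K$. Each feature is at distance at least $\tau$ from the span of the others, so $(\mathbf K^{-1})_{ii}\le\tau^{-2}$. The minimum-norm interpolant of a uniform vector in $\{\pm\epsilon\}^{2m}$ thus has expected squared norm $\epsilon^2\operatorname{tr}\mathbf K^{-1}\le1/2$. So $\mathcal B_k$ realizes at least $2^{2m-1}>\sum_{i<m}\binom{2m}i$ sign patterns. By the Sauer–Shelah lemma, it realizes all patterns on some $m$ points. Convexity then gives $e_m\ge\epsilon$, a contradiction.

Let $\mathsf P$ be the projection onto $\operatorname{span}\phi(T)$. Write $\mathsf P\phi(z)=\sum_{z'\in T}c_{z'}(z)\phi(z')$. The separation of $T$ gives $|c_{z'}(z)|\le1/\tau$.

The test functions are $\phi(z')$ for $z'\in T$, together with $n'$ independent standard Gaussian vectors $g_j$ in the span of $(I-\mathsf P)\phi(\mathcal N)$. For $z\in\mathcal N$, decode exact measurements as
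$$\sum_{z'\in T}c_{z'}(z)f(z')+\frac1{n'}\sum_{j=1}^{n'}\langle g_j,f\rangle\,g_j(z).$$
Each term of the second sum has mean $\langle f,(I-\mathsf P)\phi(z)\rangle$. It is a product of Gaussians with standard deviations at most $1$ and $2\tau$. By Bernstein's inequality, $n'=O(m\log(2|\mathcal N|/\delta))$ makes the error at most $\epsilon$ on $\mathcal N$.

Extend the output to $\Omega$ using the nearest net point, which adds $\epsilon$. Measurement errors are amplified by at most $|\mathcal N|/\tau+\max_j\|g_j\|$. Gaussian concentration bounds this by $\Lambda$. ∎

**Lemma A.4 (balancing).** Let $\vartheta_1,\dots,\vartheta_n\in[-2,2]$ be unknown and let $\eta\le1/2$. Suppose we can query the sign of $a\vartheta_i+a'\vartheta_j$ for $|a|,|a'|\le1/2$, and the answer is correct whenever this quantity has magnitude at least $\eta$. Then $O(n\log(1/\eta))$ queries yield numbers $y_i$ such that, for some unknown $\omega>0$,
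$$|\omega y_i-\vartheta_i|\le C\eta\log(2n)\qquad\text{for all }i .$$

*Proof.* Query each $\vartheta_i/2$ and flip signs so that $\vartheta_i\ge-2\eta$. Run a knockout tournament with queries $(\vartheta_i-\vartheta_j)/2$. Each level loses at most $2\eta$. So the winner satisfies $\vartheta_*\ge\max_i\vartheta_i-\eta'$, where $\eta'=2\eta\lceil\log_2 2n\rceil$.

For each $i$, bisect $[y^-,y^+]=[0,1]$ using queries $(\vartheta_i-y\vartheta_*)/2$. This preserves
$$y^-\vartheta_*-\eta'\le\vartheta_i\le y^+\vartheta_*+\eta' .$$
Stop when $y^+-y^-\le\eta$, set $y_i=y^-$, and undo the flips. The claim holds with $\omega=\max(\vartheta_*,\eta)$. ∎

### A.2 Main Proof

Fix $\epsilon_0\in[1/K,1/2]$. Take $\Gamma=\max(\Gamma_K,\epsilon_0K)$ and $1/\zeta=\mathrm{poly}(\log(K/\delta)/\epsilon_0)$, with a sufficiently large polynomial. Assume for now that
$$H\ge C\big(t\log(K/\delta)/\epsilon_0\big)^c,\tag{2}$$
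with $C,c$ large enough that Lemma A.1 applies and $H\ge C'L/\zeta^2$ for a large constant $C'$. Give the model, each sketch and each majority vote failure probability $\delta/(3K)$. Every phase has $\epsilon\ge\epsilon_0$ and $e_m\le\Gamma/m<\epsilon$.

**Step 1. Comparisons are reliable.** Let $\rho=\max_{x\in\mathcal X}\langle r,x\rangle$. Applying Lemma A.1 block by block gives $V^\star\le H(\rho+2\zeta)$.

Each played point $x$ mixes at most $q+2\le1/\zeta$ policies, so rounding affects at most $L/\zeta\le\zeta H$ steps. Its value from any state is therefore within $3\zeta H$ of $H\langle r,x\rangle$. By Azuma's inequality over blocks, its realized return is within $4\zeta H$ of $H\langle r,x\rangle$ with probability at least $0.99$.

Suppose $|\langle r,v\rangle|\ge9\zeta/\epsilon$. With probability at least $0.98$, comparison (1) then has $|U|\ge\zeta H\ge\sqrt H$, and $U$ has the sign of $\langle r,v\rangle$. So the label is correct with conditional probability at least $0.65$, whatever the initial state. Majority voting implements the queries of Lemma A.4 with $\eta=9\zeta/\epsilon$.

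**Step 2. Each phase finds a good incumbent.** Let $f=Jr\in\mathcal B_k$. It does not depend on the fresh sketch. Put $\Lambda'=2q\Lambda/\epsilon^4$. By Lemma A.2, each $Jg_i/\Lambda'$ is a combination of the $v_j$ with coefficients of $\ell_1$ norm at most $1$. Apply Lemma A.4 to
$$\vartheta_i=\langle r,Jg_i\rangle/\Lambda'=\langle f,g_i\rangle/\Lambda' .$$
After $\widetilde O(m)$ rounds, we know the $\langle f,g_i\rangle$ up to a common positive factor and an error $O(\Lambda'\zeta\log(2n)/\epsilon)$. Our bounds on $q,\Lambda,\Lambda',n$ do not depend on $\zeta$. The choice of $\zeta$ therefore makes this error at most $\epsilon/\Lambda$.

By Lemma A.3, a positive multiple of $\hat f=\mathsf Dy$ is within $3\epsilon$ of $f$ in sup norm. So the new incumbent is $6\epsilon$-optimal for $f$ on $\mathcal X$. Also, $|\langle r-f,v\rangle|=|\langle r,v-Jv\rangle|\le2\epsilon$ on $\mathcal X-x_0$. Hence
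$$\rho-\langle r,\bar x\rangle\le10\epsilon .$$

**Step 3. Summing the regret.** Building the model costs $\widetilde O(tH)$. During phase $\epsilon$, the incumbent has gap at most $20\epsilon$, so the points (1) have gap at most $22\epsilon$. The phase costs
$$\widetilde O(m)\cdot H(22\epsilon+5\zeta)=\widetilde O(H\Gamma).$$
There are at most $\log_2K$ phases. The first value of $\epsilon$ not used is below $2\Gamma/K$, so the remaining rounds cost $O(H\Gamma)$. Thus
$$\mathfrak R(K)=\widetilde O\big(H(t+\Gamma_K+\epsilon_0K)\big).$$
Finally, take $\epsilon_0=\max\{1/K,\ t\log(K/\delta)(C/H)^{1/c}\}$, which satisfies (2). If this exceeds $1/2$, the theorem is trivial. All computations are dynamic programs or linear algebra of polynomial size. ∎

## Appendix B. Kernel complexity and lower bounds

We use two standard facts about the Matérn RKHS on $[0,1]^d$. It is the Sobolev space $W^{\bar\nu,2}$ with $\bar\nu=\nu+d/2$, with an equivalent norm (Wendland, 2005).

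**Interpolation.** For a cube $Q$ of side $w$, let $I_Qf$ be the tensor polynomial interpolant of degree $\lceil\bar\nu\rceil$ at equispaced nodes. The Bramble–Hilbert lemma (Dupont and Scott, 1980), Sobolev embedding and scaling give
$$\|f-I_Qf\|_{L^\infty(Q)}\le Cw^\nu|f|_{W^{\bar\nu,2}(Q)} .\tag{3}$$
The squares of these top-order seminorms, summed over cubes with disjoint interiors, total at most $C\|f\|_k^2$.

**Bumps.** Fix a smooth product bump with values in $[0,1]$, supported inside the unit cube and equal to $1$ on a central subcube. Its rescaled copies $\varphi_i$ on a grid of side $w$ satisfy
$$\Big\|\sum_ic_i\varphi_i\Big\|_k\le Cw^{-\nu}\|c\|_2 .\tag{4}$$
For integer Sobolev orders this follows from disjoint supports and scaling. The interpolation inequality gives the other orders.

**Lemma B.1.** Every kernel has $e_m\le m^{-1/2}$. If all features lie within $\Delta$ of an $n$-dimensional subspace, then $e_{2n}\le\Delta\sqrt{\pi/n}$.

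*Proof.* If $[-e,e]^m$ is interpolated at $z_1,\dots,z_m$, then $e\|c\|_1\le\|\sum_ic_i\phi(z_i)\|$ for all $c$. Averaging over random signs gives the first claim.

For the second, let $m=2n$ and let $\mathsf P$ project onto the subspace. Take $c$ standard Gaussian on $\{c:\sum_ic_i\mathsf P\phi(z_i)=0\}$. Its coordinate variances are at most $1$ and sum to at least $n$, so $\mathbb E\|c\|_1\ge n\sqrt{2/\pi}$. Its covariance is at most the identity, so $\mathbb E\|\sum_ic_i\phi(z_i)\|^2\le2n\Delta^2$. Combining these bounds proves the claim. ∎

We need two results on two-party communication with public randomness.

- **Unique disjointness** (Razborov, 1992). Suppose two $n$-bit strings have at most one common $1$. Deciding whether they have one, with error $1/3$, takes $\Omega(n)$ bits.
- **Threshold functions** (Nisan, 1993). Any linear threshold function of $n$ bits, with real weights and any division of the bits between the players, can be evaluated with error $\delta$ using $O(\log(n/\delta))$ bits.

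**Lemma B.2.** Let $H\ge2$, and let next states have law $\mu$ regardless of the state and action. Let $\psi_1,\dots,\psi_R$ on $\mathcal S$ and $\varphi_1,\dots,\varphi_D$ on $\mathcal A$ take values in $[0,1]$, with disjoint supports within each family. Suppose $\mu(\psi_i=1)\ge c_1/R$ and $\max\varphi_j=1$. Consider the rewards
$$r(s,a)=\frac\epsilon2\sum_{i,j}(X_{ij}+Y_{ij})\psi_i(s)\varphi_j(a),\qquad X,Y\in\{0,1\}^{R\times D}.$$
Put $m=RD$. There are absolute constants $C,c_2>0$ such that, if $D\ge C$ and $K\le c_2m/\log m$, then:

1. Every learner has expected regret $\Omega(c_1\epsilon HK)$ on some such reward.
2. No learner outputs a $c_2c_1\epsilon H$-optimal policy after $K$ rounds with probability $0.9$ on all of them.

*Proof.* We turn a learner that violates either claim into a protocol for unique disjointness on $Rn$ bits, where $n=\lfloor(D-2)/3\rfloor$.

**Encoding.** Alice and Bob split their strings into $R$ rows. Writing a bar for the complement, they replace corresponding rows $x,y$ by
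$$(x,\bar x,0^n,1,0),\qquad(y,0^n,\bar y,0,1),$$
padded with zeros to length $D$. In a public random set of $\lfloor R/2\rfloor$ rows, Bob changes his entries $(0,1)$ to $(1,0)$, which plants a common $1$. They then publicly permute the rows at random, and independently permute the columns within each row. This defines $X$ and $Y$.

**Simulation.** They simulate the learner from a fixed initial state, using public randomness for its coins, the states and the logistic noise. Given these, each label is a linear threshold function of $(X,Y)$. All labels can thus be computed with total error probability $1/8$ using $O(K\log m)$ bits.

Next they pick a uniformly random deployed policy, or the output policy for claim 2, and a uniformly random step $h\ge2$. For each row $i$ they draw a state from $\mu(\cdot\mid\psi_i=1)$. The policy's action there names at most one column. They exchange their bits at the named positions and accept if they find a common $1$ that was not planted. They never accept disjoint inputs.

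**Success probability.** Suppose the inputs intersect, and consider the simulation with exact labels. With probability at least $1/2$, the intersection lies in an unplanted row. Condition on this event. Then at least $R/2$ rows have a common $1$, and each of them has exactly one.

Missing that column at a state with $\psi_i=1$ loses at least $\epsilon/2$. A policy's suboptimality is therefore at least $(H-1)c_1\epsilon/4$ times its average miss probability over these rows. So a learner that violates either claim has expected average miss probability at most $1/2$.

In every row, each player has exactly $n+1$ ones. All rows with a common $1$ are therefore identical up to permuting columns. Hence, given $(X,Y)$, the row holding the original intersection is uniform among them. The protocol accepts with probability at least $1/4-1/8$.

A constant number of repetitions solves unique disjointness with $O(K\log m+R)$ bits. For large $C$ and small $c_2$, this contradicts the bound $\Omega(Rn)$. ∎

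**Proof of Theorem 4.2.** Choose $m\le K$ with $me_m=\Gamma_K$. If $m$ is below an absolute constant, the claim is trivial. Otherwise take as actions $m$ points on which $[-e_m/2,e_m/2]^m$ is interpolated. Apply Lemma B.2 to the first $\lfloor c_2m/\log m\rfloor$ rounds, with $R=1$, $\epsilon=e_m/2$ and $\varphi_j$ the indicators of the points. ∎

**Proof of Corollary 4.3.** Item 1 follows from Theorem 4.1 and Lemma B.1. In item 2, the first $n$ eigenfunctions leave $\Delta^2=O(n^{1-\beta_p})$, so $e_m=O(m^{-\beta_p/2})$.

For Matérn kernels, (3) shows that the features of $O(n)$ grid nodes leave $\Delta=O(n^{-\nu/d})$. Hence $e_m=O(m^{-1/2-\nu/d})$, and Theorem 4.1 with $\delta=1/K$ gives the upper bound in item 3.

For the lower bound, take uniform transitions and product bumps of side $w\asymp K^{-1/d}$. Then $R=w^{-d_S}$ and $D=w^{-d_A}$. By (4), all rewards in Lemma B.2 lie in $\mathcal B_k$ when $\epsilon$ is a small multiple of $w^{\bar\nu}$. This gives regret $\Omega(HK^{1/2-\nu/d}/\log K)$ for large $K$. In addition, the first round alone costs $\Omega(H)$ when a bump of constant size is hidden in one of two action regions. ∎

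## Appendix C. Proof of Theorem 4.4

Write $M=\epsilon^{-d/\nu}$. Short episodes require a sparser sketch and a sharper analysis of a single label.

### C.1 Auxiliary lemmas

**Lemma C.1 (sparse sketch).** Let $b$ be an integer with $\epsilon^{-d/\bar\nu}\le b\le2M$. One can draw $\widetilde O(b)$ finitely supported probability measures $p_i$ on $\mathcal A$ such that, for each fixed $f$ with $\|f\|_k=O(1)$, the following holds with probability $1-\epsilon$. Given any numbers $y_i$ with
$$\Big|\omega y_i-\int f\,dp_i\Big|\le\epsilon b/M\quad\text{for all }i\text{ and some unknown }\omega>0,$$
one can compute an $O(\epsilon\log(1/\epsilon))$-maximizer of $f$.

*Proof.* For a dyadic cube $Q$ with parent $Q'$, define the coefficients $f(a)-I_{Q'}f(a)$ at the nodes $a$ of $Q$. For the whole cube, use the values $f(a)$. Each coefficient is the integral of $f$ against a signed measure of total variation $O(1)$. By (3), the vector $c^{(j)}$ of coefficients at side $2^{-j}$ has $O(2^{jd})$ entries and norm $\|c^{(j)}\|_2=O(2^{-j\nu})$.

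Keep the levels down to $2^{-j\nu}\asymp\epsilon$. On $Q$, the polynomial $I_Qf-I_{Q'}f$ interpolates the coefficients of $Q$. By telescoping and (3), estimates of all coefficients to within $O(\epsilon)$ determine $f$ to within $O(\epsilon\log(1/\epsilon))$.

If $2^{jd}\le b$, measure each coefficient at level $j$. Otherwise split the coefficients at random into $b$ buckets of nearly equal size, attach independent random signs, and measure the signed sum in each bucket. Estimate a coefficient by its sign times its bucket sum. Two coefficients share a bucket with probability at most $1/b$. So this unbiased estimate has variance at most
$$\|c^{(j)}\|_2^2/b=O(b^{-1-2\nu/d})=O(\epsilon^2).$$
Medians over $O(\log(1/\epsilon))$ repetitions make all the estimates $O(\epsilon)$-accurate with probability $1-\epsilon$.

Each measured functional has total variation $O(M/b)$. Let the $p_i$ be the normalized positive and negative parts of these functionals. The allowed errors then add $O(\epsilon)$ to each estimate. The decoder commutes with positive scaling, so $\omega$ does not affect the maximizer. ∎

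**Lemma C.2 (one label detects the mean).** Compare two randomized Markov policies in an MDP with $P\ge\alpha$, and let $\mu=\mathbb EU$. If $\mu\ge C\log^2H$, then
$$\mathbb P(y=1)\ge\tfrac12+C^{-1}\min\{1,\mu/\sqrt H\}.$$

*Proof.* The pair $Z_h=(z_h,z_h')$ is a Markov chain. Generate it from independent innovations, each of which sends both states to state $1$ with probability $\alpha^2$, regardless of the past. This coupling shows that the Doob martingale differences $D_h$ of $U$ are bounded by a constant. Each $D_h$ is a function of $(Z_{h-1},Z_h)$. Thus $\sigma^2:=\operatorname{Var}U=\sum_h\mathbb ED_h^2=O(H)$.

If $\sigma\le\mu/8$, Chebyshev's inequality gives $U\ge\mu/2\ge1$ with probability at least $15/16$. Then $\mathbb P(y=1)\ge0.68$.

Otherwise $\sigma>\mu/8\ge1$. Recompute $D_h$ from only the last $\ell=O(\log H)$ innovations, starting the chain from a fixed pair of states. The result $\tilde D_h$ differs from $D_h$ with probability at most $H^{-5}$, and the sequence $(\tilde D_h)$ is $\ell$-dependent.

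Theorem 2.6 of Chen and Shao (2004) states that a variance-one sum of centered $\ell$-dependent variables $X_h$ is within Kolmogorov distance $75(10\ell+1)^2\sum_h\mathbb E|X_h|^3$ of the standard normal law. Here $\sum_h\mathbb E|D_h|^3=O(\sigma^2)$. Passing to $\tilde D_h$ changes the law of the sum and the relevant moments by $O(H^{-2})$. So $(U-\mu)/\sigma$ is within Kolmogorov distance $O(\log^2H/\sigma)$ of the standard normal law.

Condition on $\xi$, and use $\mathbb E|\xi|=O(1)$ and $\mu/\sigma<8$. For constants $c_3,C_3>0$,
$$\mathbb P(U+\xi>0)\ge\Phi(\mu/\sigma)-\frac{C_3\log^2H}\sigma\ge\frac12+\frac{c_3\mu-C_3\log^2H}\sigma .$$
Since $\sigma=O(\sqrt H)$, the claim follows for large $C$. ∎

### C.2 Upper bound

For a deterministic stationary policy $\pi$, let $\rho(\pi)$ be its long-run average reward and $v^\pi$ its bias function, which is bounded since $P\ge\alpha$. The advantage
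$$A^\pi(s,a)=r(s,a)+Pv^\pi(s,a)-v^\pi(s)-\rho(\pi)$$
satisfies $\|A^\pi(s,\cdot)\|_k=O(1)$ and $A^\pi(s,\pi(s))=0$. For any stationary $\pi'$, the difference $\rho(\pi')-\rho(\pi)$ is the stationary mean of $A^\pi$ under $\pi'$.

**Step 1. Maximizing the advantage at a state $s$.** Apply Lemma C.1 to $A^\pi(s,\cdot)$ with
$$b=\Big\lceil\max\Big\{\epsilon^{-d/\bar\nu},\ M\min\{1,(\epsilon\sqrt H)^{-1}\}\Big\}\Big\rceil .$$
Then $\epsilon b/M\ge\min\{\epsilon,H^{-1/2}\}$. Put $\eta=\min\{\epsilon,H^{-1/2}\}/(C'\log(1/\epsilon))$ with $C'$ large. By the hypothesis on $H$, $\eta H$ exceeds a large multiple of $\log^2H$.

Let $\pi_i$ draw its action from $p_i$ at $s$ and follow $\pi$ elsewhere. Sampling these actions afresh before each episode keeps the deployed policy deterministic. If $\mu_i\ge\alpha$ is the stationary probability of $s$ under $\pi_i$, then
$$\vartheta_i:=\rho(\pi_i)-\rho(\pi)=\mu_i\int A^\pi(s,a)\,dp_i(a).$$

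To query $a\vartheta_i+a'\vartheta_j$, run $\pi_i$ for $\lfloor|a|H\rfloor$ consecutive steps. Do so in the first rollout if $a>0$ and in the second otherwise. Treat $\pi_j$ likewise in a disjoint window, and follow $\pi$ at all other times. Then
$$\mathbb EU=H(a\vartheta_i+a'\vartheta_j)+O(1).$$
By Lemma C.2, a majority of $\widetilde O(1+1/(\eta^2H))$ labels implements a query of Lemma A.4.

The same number of rollouts estimates $\mu_i$ to within $\eta$, because visit frequencies have bias and variance $O(1/H)$. Dividing the outputs of Lemma A.4 by these estimates gives the inputs required by Lemma C.1. The total number of rounds is $\widetilde O(b(1+1/(\epsilon^2H)))$, which is within the claimed bound.

**Step 2. Policy iteration.** Perform Step 1 at every state to obtain an $\epsilon'$-greedy policy $\pi'$, where $\epsilon'=O(\epsilon\log(1/\epsilon))$. Let $\Delta=\sum_s\max_aA^\pi(s,a)$, and let $\rho^\star$ be the best stationary gain. Since all stationary probabilities are at least $\alpha$,
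$$\alpha\Delta\le\rho^\star-\rho(\pi)\le\Delta,\qquad\rho(\pi')-\rho(\pi)\ge\alpha\Delta-\epsilon' .$$
After $O(\log(1/\epsilon))$ iterations we therefore have $\Delta=O(\epsilon')$.

Telescoping $v^\pi$ along a trajectory gives $V^\star\le V^\pi+H\Delta+O(1)$. The total failure probability is below $0.1$ for small $\epsilon$. Rescaling $\epsilon$ by a logarithmic factor proves the upper bound.

### C.3 Lower bound

**First term.** Apply Lemma B.2 with uniform transitions, $R=1$, and bumps whose height is a large multiple of $\epsilon$. By (4), we may take $D\asymp\epsilon^{-d/\bar\nu}=\epsilon^{-2d/(2\nu+d)}$.

**A common construction for the other terms.** The base MDP has uniform transitions and reward $c_0\mathbf 1\{s=1\}$, for a small constant $c_0$. Let $\epsilon_1=C_1\epsilon$ with $C_1$ large. By (4), there are $M'\asymp M$ disjoint bumps $\varphi_i$ for which $\|\epsilon_1\varphi_i\|_k$ is a sufficiently small constant. Define two families of admissible alternatives:

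- **T$_i$:** move probability $\epsilon_1\varphi_i(a)$ from next state $2$ to next state $1$.
- **R$_i$:** add $\epsilon_1\varphi_i(a)$ to the reward.

In either alternative, an action outside cell $i$ at a step $h<H$ loses at least $c_0\epsilon_1$. Every state has probability at least $\alpha$ at steps $h\ge2$. So an $\epsilon H$-optimal policy has $\pi_h(s)$ in cell $i$ for more than half of the pairs $(h,s)$ with $2\le h<H$, and thereby identifies $i$.

Consider a learner that succeeds in $K$ rounds. In each family, the total variation distance between the base transcript and the $i$-th transcript must average at least $0.9-1/M'\ge0.8$.

Let $n_i$ count the triples (rollout, $h$, $s$) for which the deployed policy has $\pi_h(s)$ in cell $i$. Then $\sum_in_i\le2SHK$. Write $\mathbb E_0$ for expectation in the base MDP.

**Third term.** Under T$_i$, the label law given the trajectories is unchanged. The chain rule bounds the KL divergence from the base transcript by $O(\epsilon^2\mathbb E_0n_i)$. Pinsker's inequality and averaging give $K=\Omega(M/(\epsilon^2H))$.

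**Second term.** Couple R$_i$ with the base MDP, using the same states, learner randomness and logistic noise. In the base MDP, $U$ is $c_0$ times a difference of independent $\mathrm{Bin}(H-1,1/S)$ variables, whatever the policies. Its atoms have mass $O(H^{-1/2})$ and lie on a fixed lattice. Hence $U+\xi$ has density $O(H^{-1/2})$.

A round's contribution $n$ to $n_i$ is fixed before its states are drawn. The two labels can differ only if $|U+\xi|\le\epsilon_1n$, which has conditional probability $O(\epsilon n/\sqrt H)$. Summing over rounds bounds the total variation distance by $O(\epsilon\,\mathbb E_0n_i/\sqrt H)$. Averaging over $i$ gives $K=\Omega(M/(\epsilon\sqrt H))$. ∎
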